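# A Short Proof of the Affine Conjugate Convergence Theorem for Inexact Newton–Galerkin Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Deuflhard and Weiser proved local linear and quadratic convergence of inexact Newton–Galerkin methods for strictly convex functionals. They assume a positive definite Hessian obeying an *affine conjugate* Lipschitz condition, a compact level set, and explicit tolerances for the inner iteration. This note gives a shorter proof with the same hypotheses and constants. One scalar Taylor inequality is tested with two vectors: the *current* correction gives descent, and the *next* correction gives contraction. The operator estimate of the original proof is not needed. The theorem for the exact Newton method follows under its own weaker Lipschitz condition. In the inexact theorem, the level set need only be *closed*, which matters in infinite dimension.

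## 1 Introduction

When Newton's method is applied to a convex minimization problem, the linear equations are often solved only approximately, by conjugate gradients or by finite elements. Both are *Galerkin* methods. Deuflhard and Weiser [3, Theorem 3.1] gave inner tolerances that guarantee linear or quadratic convergence of the outer iteration, measured in *local energy norms*. Their theory was later extended to damped iterations [4] and to nonconvex problems [11]; see also the monograph [2].

The difficulty is that the inner error is controlled in the norm of the old iterate, while the next correction is measured in the norm of the new one. Two lines of earlier work deal with such a change of norm. a) In the *affine conjugate* line, [3] transports the inner residual from one dual norm to the other by estimating the operator $F'(x^{k+1})^{-1/2}F'(x^k)^{1/2}$, where $F'$ is the Hessian. We know of no earlier proof of the theorem that avoids this estimate. b) In the theory of *self-concordance* [7, 8], one first compares Hessians at nearby points and then estimates the Newton decrement. This line includes inexact methods [6], strengthened forms of self-concordance [5, 10], and recently damped steps of Galerkin type in Hilbert space [12]. Its hypotheses and constants differ from those of [3].

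The present proof does not transport the residual. By the Galerkin condition, the residual matters only through its action on one vector, the next correction. For that vector, the required comparison of norms is an instance of the Lipschitz hypothesis itself.

The tools are familiar. Testing a Galerkin equation with its own solution is the standard energy argument for finite elements [1], and related arguments occur for proximal Newton methods [6, 9]. Working with local inner products is the viewpoint of Renegar [8]. The theorem and the cubic estimate for the functional are due to [3]. Our contribution is the shorter derivation.

Section 2 puts the Lipschitz condition into weak form. Section 3.1 states and proves the theorem. Section 3.2 treats the exact method and closed level sets, and Section 3.3 compares the two proofs. No result of the cited papers is used.

## 2 The affine conjugate Lipschitz condition in weak form

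Let $D$ be an open convex subset of a real Hilbert space $H$, and let $f:D\to\mathbb R$ be a strictly convex $C^2$-functional with gradient $F$. Each Hessian $F'(x)$ is assumed *positive definite*, that is, positive and boundedly invertible. No uniformity in $x$ is required. The *local energy products* and *norms* are
$$
(v,w)_x:=\langle F'(x)v,w\rangle,\qquad \|v\|_x:=(v,v)_x^{1/2}.
$$
The Lipschitz condition of [3] requires, for some $0\le\omega<\infty$, that
$$
\big\|F'(z)^{-1/2}\big(F'(y)-F'(x)\big)v\big\|\le\omega\,\|y-x\|_x\,\|v\|_x \tag{2.1}
$$
for all collinear $x,y,z\in D$ and all $v\in H$. Taking the inner product of the vector on the left with $F'(z)^{1/2}w$ gives the *weak form*
$$
\big|(v,w)_y-(v,w)_x\big|\le\omega\,\|y-x\|_x\,\|v\|_x\,\|w\|_z\qquad(w\in H). \tag{2.2}
$$

The derivative of $t\mapsto\langle F(x+ts),w\rangle$ is $(s,w)_{x+ts}$. Integrating (2.2) with $v=s$ therefore yields
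$$
\big|\langle F(x+ts)-F(x),w\rangle-t\,(s,w)_x\big|\le\frac{\omega}{2}\,t^2\,\|s\|_x^2\,\|w\|_z , \tag{2.3}
$$
whenever $t\ge0$, the points $x$, $x+ts$, $z$ belong to $D$, and $z\in x+\mathbb Rs$.

## 3 Inexact Newton–Galerkin methods

We abbreviate the subscript $x^k$ to $k$. The exact Newton correction is defined by $F'(x^k)\Delta x^k=-F(x^k)$. An *inexact Newton–Galerkin method* sets $x^{k+1}=x^k+\delta x^k$, where at every iterate $x^k\in D$
$$
(\delta x^k-\Delta x^k,\delta x^k)_k=0,\qquad
\|\delta x^k-\Delta x^k\|_k\le\delta_k\|\delta x^k\|_k,\qquad 0\le\delta_k<1. \tag{3.1}
$$
Since $(\Delta x^k,w)_k=-\langle F(x^k),w\rangle$, these conditions give
$$
-\langle F(x^k),\delta x^k\rangle=\|\delta x^k\|_k^2, \tag{3.2}
$$
$$
\big|\langle F(x^k),w\rangle+(\delta x^k,w)_k\big|\le\delta_k\,\|\delta x^k\|_k\,\|w\|_k\qquad(w\in H). \tag{3.3}
$$
As in [3], put $\epsilon_k:=\|\delta x^k\|_k^2$ and $h_k:=\omega\|\delta x^k\|_k$.

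### 3.1 Local convergence

**Theorem 3.1** (Deuflhard and Weiser [3, Theorem 3.1]) *Let $f$ be as in Section 2 and satisfy (2.1). Let $x^0\in D$ have a compact level set $\mathcal L_0:=\{x\in D\mid f(x)\le f(x^0)\}$, and let the corrections satisfy (3.1).*

*I. Suppose that $h_0/2<\overline\Theta<1$ and that, at every iterate,*
$$
\delta_k\le\frac{2\overline\Theta-h_k}{h_k+\sqrt{4+h_k^2}}. \tag{3.4}
$$
*Then all iterates are defined, lie in $\mathcal L_0$, and converge to the minimum point $x^*$ of $f$, with*
$$
\|\delta x^{k+1}\|_{k+1}\le\overline\Theta\,\|\delta x^k\|_k,\qquad h_{k+1}\le\overline\Theta\,h_k. \tag{3.5}
$$

*II. Suppose that $h_0<2/(1+\rho)$ for some $\rho>0$ and that, at every iterate,*
$$
\delta_k\le\frac{\rho\,h_k}{h_k+\sqrt{4+h_k^2}}. \tag{3.6}
$$
*Then all iterates are defined, lie in $\mathcal L_0$, and converge to $x^*$, with*
$$
\|\delta x^{k+1}\|_{k+1}\le(1+\rho)\frac\omega2\|\delta x^k\|_k^2,\qquad h_{k+1}\le\frac{1+\rho}{2}h_k^2. \tag{3.7}
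$$

*III. Whenever $x^k,x^{k+1}\in D$, and hence for all $k$ in cases I and II,*
$$
\Big|f(x^k)-f(x^{k+1})-\tfrac12\epsilon_k\Big|\le\tfrac16h_k\epsilon_k. \tag{3.8}
$$

**Proof.** Let $x=x^k\in D$, $s=\delta x^k$ and $y=x+s$.

*Step 1: test with the current correction.* Let $T:=\{t\in[0,1]\mid x+ts\in D\}$, an interval containing $0$. By (3.2), inequality (2.3) with $w=s$, $z=x$ reads
$$
\Big|\frac{d}{dt}f(x+ts)+(1-t)\epsilon_k\Big|\le\tfrac12t^2h_k\epsilon_k\qquad(t\in T).
$$
Integration gives
$$
\Big|f(x+ts)-f(x)+\big(t-\tfrac12t^2\big)\epsilon_k\Big|\le\tfrac16t^3h_k\epsilon_k\qquad(t\in T),
$$
and $t=1$ is statement III.

If $x\in\mathcal L_0$ and $h_k<2$, the same bound gives $f(x+ts)\le f(x)-t\epsilon_k/6$ on $T$. Thus $T=\{t\in[0,1]\mid x+ts\in\mathcal L_0\}$. So $T$ is both open and closed in $[0,1]$, and therefore $y\in\mathcal L_0$.

*Step 2: test with the next correction.* Let $y\in D$ and $w=\delta x^{k+1}$. Use (3.2) at $y$, and then add (3.3) to (2.3) with $t=1$, $z=y$:
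$$
\|w\|_y^2=-\langle F(y),w\rangle\le\Big(\tfrac12h_k\|w\|_y+\delta_k\|w\|_x\Big)\|s\|_x. \tag{3.9}
$$
For $w\ne0$ put $q:=\|w\|_x/\|w\|_y$. Hypothesis (2.2) with $v=w$, $z=y$ says precisely that $|q-1/q|\le h_k$. Hence
$$
q\le q_k:=\tfrac12\Big(h_k+\sqrt{4+h_k^2}\Big). \tag{3.10}
$$
Dividing (3.9) by $\|w\|_y$, we obtain
$$
\|\delta x^{k+1}\|_{k+1}\le\big(\tfrac12h_k+q_k\delta_k\big)\|\delta x^k\|_k, \tag{3.11}
$$
which also holds for $w=0$.

*Step 3: iterate.* The factor in (3.11) is at most $\overline\Theta$ under (3.4), and at most $(1+\rho)h_k/2$ under (3.6). In case II put $\overline\Theta:=(1+\rho)h_0/2<1$. In both cases, Steps 1 and 2 show by induction that $x^k\in\mathcal L_0$ and $\|\delta x^k\|_k\le\overline\Theta^{\,k}\|\delta x^0\|_0$, so that $h_k\le h_0<2$ throughout. This proves (3.5) and (3.7).

By (3.3), $|\langle F(x^k),w\rangle|\le2\|\delta x^k\|_k\|w\|_k$ for each $w\in H$. Since $F$ and $F'$ are continuous, $F$ vanishes at every cluster point of the iterates. By strict convexity, such a point is the unique minimum point $x^*$. A sequence in the compact set $\mathcal L_0$ with only one cluster point converges. ∎

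**Remark.** Without the Galerkin condition, (3.3) at $y$ still gives $(1-\delta_{k+1})\|w\|_y^2\le-\langle F(y),w\rangle$ for $w=\delta x^{k+1}$. So, provided that $x^k,x^{k+1}\in D$, (3.11) holds with its right hand side divided by $1-\delta_{k+1}$. This variant is stated without proof in [3].

### 3.2 Exact corrections and closed level sets

The Newton–Mysovskikh theorem of [3] has a weaker Lipschitz hypothesis than Theorem 3.1, but the same proof covers it.

**Theorem 3.2** (Deuflhard and Weiser [3, Theorem 2.1]) *Let $f$ be as in Section 2, with (2.1) required only for $v=y-x$. Let $\delta x^k=\Delta x^k$, let $h_0<2$, and let $\mathcal L_0$ be compact. Then the iterates lie in $\mathcal L_0$, converge to $x^*$, and satisfy (3.7) with $\rho=0$ as well as (3.8). Moreover,*
$$
f(x^0)-f(x^*)\le\frac56\,\frac{\epsilon_0}{1-h_0^2/4}\le\frac56\,\frac{\epsilon_0}{1-h_0/2}.
$$

**Proof.** The derivation of (2.3) uses (2.2) only for multiples $v$ of $y-x$. The only other use of (2.2) is (3.10), which is not needed when $\delta_k=0$. Hence the proof of II and III applies with $\rho=0$ and $\overline\Theta=h_0/2$. For the last claim, sum the inequalities
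$$
f(x^k)-f(x^{k+1})\le\tfrac56\epsilon_k\le\tfrac56(h_0/2)^{2k}\epsilon_0
$$
over $k\ge0$. ∎

Compactness of $\mathcal L_0$ is a serious restriction. Unless $x^0$ is already the minimum point, $\mathcal L_0$ contains the nonempty open set $\{x\in D\mid f(x)<f(x^0)\}$, so it can be compact only if $\dim H<\infty$. The norm comparison from Step 2 removes this restriction.

**Theorem 3.3** *Theorem 3.1 remains true if $\mathcal L_0$ is closed in $H$ instead of compact, all other hypotheses being kept. Moreover, in cases I and II,*
$$
\|x^k-x^*\|_0\le\frac{C}{1-\overline\Theta}\,\|\delta x^k\|_k,\qquad C:=\exp\frac{h_0}{1-\overline\Theta},
$$
*where $\overline\Theta=(1+\rho)h_0/2$ in case II.*

**Proof.** Apart from its last sentence, the proof of Theorem 3.1 uses only that $\mathcal L_0$ is closed. The argument for (3.10) applies to every $w\neq0$, so $\|w\|_k\le q_k\|w\|_{k+1}$. Since $q_k\le1+h_k\le e^{h_k}$ and $\sum_k h_k\le h_0/(1-\overline\Theta)$, it follows that $\|w\|_0\le C\|w\|_j$ for all $j$. Therefore
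$$
\sum_{j\ge k}\|\delta x^j\|_0\le C\sum_{j\ge k}\|\delta x^j\|_j\le\frac{C}{1-\overline\Theta}\,\|\delta x^k\|_k .
$$
The norm $\|\cdot\|_0$ is equivalent to that of $H$. Thus the iterates converge to a point of $\mathcal L_0$, with the stated bound. By Step 3, this point is the minimum point. ∎

### 3.3 Comparison with the original proof

Step 1 is in substance the descent argument of [3], and both proofs obtain $q_k$ as the root of the same quadratic equation. They differ as follows.

| Task | Proof in [3] | Present proof |
|---|---|---|
| Bounding the next correction | Pythagoras' identity, then the exact correction at $x^{k+1}$ and the dual norm of $F(x^{k+1})$ | The Galerkin equation (3.2) |
| Change of norm | An estimate for $F'(x^{k+1})^{-1/2}F'(x^k)^{1/2}$, using two auxiliary vectors, an identity for a difference of inverses, and the Cauchy–Schwarz inequality | The hypothesis (2.2) with $v=w$ |
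| Taylor remainders | A double integral for $f$ and a separate $H$-valued integral for $F$ | Both come from the scalar inequality (2.3) |
| Exact and inexact methods | Two proofs, the second referring to the first | One proof |

The second row is the main saving. Once the hypotheses are written as (2.2), (3.2) and (3.3), the argument contains no inverse operator, operator square root, dual norm or exact Newton correction.

## Conclusion

Under the affine conjugate Lipschitz condition, the local convergence theorem of Deuflhard and Weiser follows from one Taylor inequality, tested with two consecutive corrections, and from the diagonal case $v=w$ of the hypothesis. All constants are retained. The diagonal case also makes the corrections summable in a fixed norm, so that the theorem holds for closed level sets in any real Hilbert space.
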